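\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\newtheorem{definition}{\bfseries Definition}
\newtheorem{proposition}{\bfseries Proposition}
\newtheorem{theorem}{\bfseries Theorem}
\newtheorem{corollary}{\bfseries Corollary}
\newtheorem{lemma}{\bfseries Lemma}
\newtheorem{example}{\bfseries Example}
\newtheorem{remark}{\bfseries Remark}

\title{The Least Dimension of an Algebraic Lift for the Constrained Joint Spectral Radius}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear switching system in $\R^n$ that is constrained by an automaton with $\ell$ states can be lifted to an arbitrary switching system of dimension $n\ell$. This lift is exact: its joint spectral radius equals the constrained one. We show that the dependence on $\ell$ can be reduced exponentially, and we determine the optimal dependence. If the modes are invertible and the automaton is strongly connected, there is an exact lift of dimension at most $38n^2+8n\ln\ell$. Without these assumptions, every stable system has a stable lift of that dimension. Under the assumptions, and for fixed $n\ge2$, the worst-case least dimension of an exact lift of Kronecker form is $(1+o(1))\,n(n-1)\ln\ell/\ln\ln\ell$, and general linear lifts save at most a factor $n+o(1)$. The lifts have one matrix per transition and use coordinates derived from a Lyapunov multinorm. For a fixed set of modes, two matrices of dimension $\ell^{1/2+o(1)}$ suffice if time is rescaled by a logarithmic factor, and the exponent $1/2$ is optimal.
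\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\A=\{A_1,\dots,A_m\}$ be an indexed family of real $n\times n$ matrices, called modes, and write $[m]=\{1,\dots,m\}$. The \emph{arbitrary switching system} $S(\A)$ is
\begin{align}\label{eq:sys}
x_{k+1}=A_{\sigma_k}x_k,\qquad \sigma_k\in[m].
\end{align}
For a word $\sigma=\sigma_0\dots\sigma_{k-1}$ put $A_\sigma=A_{\sigma_{k-1}}\cdots A_{\sigma_0}$. The fastest growth that \eqref{eq:sys} can show is measured by the \emph{joint spectral radius} (JSR) \cite{rota,jungers},
\begin{align*}
\rho(\A)=\lim_{k\to\infty}\max_{\sigma\in[m]^k}\|A_\sigma\|^{1/k}.
\end{align*}

Rules on the switching are often modelled by a deterministic finite automaton (DFA) $\M$. It has a set $Q$ of $\ell$ states and a partial transition function $f:Q\times[m]\to Q$. A \emph{transition} is a triple $e=(q,i,q')$ with $q'=f(q,i)$, and at least one transition leaves each state. Let $L(\M)$ be the set of words that label a path, starting from any state. The \emph{constrained switching system} $S(\A,\M)$ is \eqref{eq:sys} restricted to these words. Its \emph{constrained joint spectral radius} (CJSR) is
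\begin{align*}
\rho(\A,\M)=\lim_{k\to\infty}\max_{\sigma\in[m]^k\cap L(\M)}\|A_\sigma\|^{1/k},
\end{align*}
and it is stable exactly when $\rho(\A,\M)<1$ \cite{dai,philippe}. It is \emph{nondefective} if $\rho(\A,\M)>0$ and $\|A_\sigma\|/\rho(\A,\M)^{|\sigma|}$ is bounded on $L(\M)$.

The constraint can be traded for extra dimensions. Kozyakin \cite{kozyakin} did this for Markovian constraints. Wang, Roohi, Dullerud and Viswanathan \cite{wang} did it for automata, with one lifted matrix per transition. Xu and A\c{c}{\i}kme\c{s}e \cite{xu} need only one matrix per mode. They identify the automaton state $q$ with a basis vector of $\R^\ell$, take $\xi=q\otimes x$ as the new state, and prove
\begin{align}\label{eq:xu}
\rho(\A,\M)=\rho(\{F_i\otimes A_i:i\in[m]\}),
\end{align}
where $F_i$ is the $0/1$ transition matrix of the letter $i$. The following definition covers these constructions.

\begin{definition}\label{def:lift}
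A \emph{lift} of $S(\A,\M)$ of dimension $N$ and delay $T$ is a finite set $\B\subset\R^{N\times N}$, together with injective linear maps $E_q:\R^n\to\R^N$ for $q\in Q$, such that for every transition $(q,i,q')$ some product $B$ of $T$ matrices from $\B$ satisfies
\begin{align}\label{eq:lift}
BE_q=E_{q'}A_i.
\end{align}
The delay is $1$ unless it is mentioned. The lift is \emph{exact} if $\rho(\B)^T=\rho(\A,\M)$, and \emph{stable} if $\rho(\B)<1$. It is a \emph{Kronecker lift of code length $d$} if $N=nd$ and $E_q=u_q\otimes R_q$ with $u_q\in\R^d$ and $R_q\in\R^{n\times n}$.
\end{definition}

By \eqref{eq:lift}, each constrained trajectory $(q_k,x_k)$ gives a trajectory $E_{q_k}x_k$ of $S(\B)$, sampled every $T$ steps. Every lift therefore satisfies $\rho(\B)^T\ge\rho(\A,\M)$.

The lifts of \cite{wang,xu} have dimension $n\ell$, and the cost of this larger dimension is pointed out in \cite{converse}. The lift \eqref{eq:xu} has since been used to find fast-growing switching sequences \cite{zhang} and to analyze controllers that miss deadlines \cite{vreman}. In the latter application, $\ell$ can be exponential in the length of a time window. The reduction in \cite{legat} lowers $n$ when the modes have low rank, but it keeps an automaton. We know of no general exact lift whose dimension is sublinear in $\ell$, and of no general lower bound on the dimension.

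This paper asks how much dimension the automaton really costs. Let $\mathcal S(n,\ell)$ be the class of systems with invertible $n\times n$ modes and a strongly connected DFA with at most $\ell$ states. For $n\ge2$, our contributions are the following.

i) Every system in $\mathcal S(n,\ell)$, and every nondefective system, has an exact lift of dimension at most $38n^2+8n\ln\ell$. Every stable system has a stable lift of this dimension.

ii) For fixed $n$, the least code length that gives exact Kronecker lifts on all of $\mathcal S(n,\ell)$ is
\begin{align*}
(n-1+o(1))\,\frac{\ln\ell}{\ln\ln\ell},
\end{align*}
against $\ell$ in \eqref{eq:xu}. The least dimension of a general exact lift has the same order.

iii) For fixed $n$ and positive CJSR, a relative error $\eps$ can be reached in a dimension that does not depend on the automaton. The least such dimension has order $\eps^{-(n-1)/2}/\ln(1/\eps)$.

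iv) The lifts in i)--iii) have one matrix per transition. For fixed $n$ and $m$, and with delay $O(\ln\ell)$, those in i) can be converted into lifts with $b$ matrices and dimension $N$, where $2\le b\le m\ell$ is arbitrary and $bN^2=O(\ell\ln^2\ell)$. For a suitable fixed set of modes, this is optimal up to a power of $\ln\ell$.

These are results on the size of lifts. The matrices $R_q$ come from a Lyapunov multinorm, and we do not claim a faster algorithm for the CJSR (see Remark~\ref{rem:oblivious}).

Several ingredients are borrowed. Multinorms and their approximation by ellipsoids are from \cite{philippe}. Nearly orthogonal codes are used in the spirit of Johnson and Lindenstrauss \cite{jl}, and Szarek and Tomczak-Jaegermann \cite{szarek} place complemented copies of a normed space in random subspaces. The lower bounds combine Barvinok's approximation of norms by Chebyshev polynomials \cite{barvinok} with Warren's count of sign patterns \cite{warren}.

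Section~\ref{sec:pre} collects the tools. Section~\ref{sec:upper} constructs the lifts, Section~\ref{sec:lower} proves their optimality, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

We write $|x|$ for the Euclidean norm, $\|A\|$ for the spectral norm, and $\delta_n^i$ for the $i$-th column of $I_n$. The letters $c$ and $C$ denote positive absolute constants, and $c_n$ and $C_n$ denote positive constants that depend only on $n$. Their values may change between occurrences. We use the following known facts.

\begin{itemize}
\item[(F1)] If $\rho(\B)<\lambda$, there is a norm in which all $B\in\B$ have operator norm at most $\lambda$. The JSR of a block triangular set is the largest JSR of its diagonal blocks. If $\B$ has no nontrivial common invariant subspace, its products of length $k$ have norm $O(\rho(\B)^k)$ \cite[Ch.~1--2]{jungers}.
\item[(F2)] Every origin-symmetric convex body $\mathcal K$ in a $D$-dimensional space satisfies $\mathcal E\subset\mathcal K\subset\sqrt D\,\mathcal E$ for some centered ellipsoid $\mathcal E$ \cite{john}.
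\item[(F3)] For $n\ge2$ and $0<\eta\le1$, the nonempty compact convex subsets of the unit ball of $\R^n$ can be split into at most $\exp(C_n\eta^{-(n-1)/2})$ classes of Hausdorff diameter at most $\eta$ \cite{bronshtein}.
\item[(F4)] If $P\ge v$, then $P$ real polynomials of degree at most $\Delta\ge1$ in $v$ variables take at most $(11\Delta P/v)^v$ sign patterns in $\{+,-\}^P$ \cite[Thm.~3]{warren}.
\end{itemize}

The next two packing bounds are standard. We prove them to fix the constants.

\begin{lemma}\label{lem:cap}
Let $d\ge2$, $0<s<1$ and $\mu=\sqrt{1-s^2}$. If $z\in\R^d$ is a unit vector and $x$ is uniform on the unit sphere, then
\begin{align*}
\Pr(|z^\top x|>\mu)\le s^{d-1}\le\exp(-(d-1)\mu^2/2).
\end{align*}
If $J\le s^{-(d-1)}$, then $\R^d$ contains $J$ unit vectors whose pairwise inner products have modulus at most $\mu$.
\end{lemma}
\begin{proof}
The distance $y$ from $x$ to the line $\R z$ has density proportional to $g(y)=y^{d-2}(1-y^2)^{-1/2}$ on $(0,1)$. Since $g(sy)\le s^{d-2}g(y)$, we have $\int_0^sg\le s^{d-1}\int_0^1g$. For the last claim, choose the vectors one at a time. At each step the excluded set has measure at most $(J-1)s^{d-1}<1$.
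\end{proof}

\begin{lemma}\label{lem:sub}
Let $\kappa\ge1$ and $N=\lfloor\kappa^2(38n+8\ln\ell)\rfloor$. There are $U_1,\dots,U_\ell\in\R^{N\times n}$ with $U_q^\top U_q=I_n$ and $\|U_p^\top U_q\|\le1/\kappa$ for $p\ne q$.
\end{lemma}
\begin{proof}
The unit sphere of $\R^n$ has a $\frac14$-net of at most $9^n$ points. For any $W\in\R^{n\times n}$, the norm $\|W\|$ is at most twice the maximum of $|x^\top Wy|$ over $x,y$ in the net \cite[Ch.~4]{vershynin}. Fix $U_p$, and let $U$ be a uniformly random matrix with orthonormal columns. By Lemma~\ref{lem:cap},
\begin{align*}
\Pr(\|U_p^\top U\|>1/\kappa)\le81^n\exp\Big(-\frac{N-1}{8\kappa^2}\Big)\le\frac1\ell,
\end{align*}
because $8\ln81<36$. The matrices can thus be chosen one at a time.
\end{proof}

\section{Lifts of Logarithmic Dimension}\label{sec:upper}

\subsection{Lifting with Non-Orthogonal Codes}

In the lift of \cite{wang}, different automaton states occupy orthogonal subspaces, so a product that breaks the constraint is zero. This is more than is needed. It is enough that breaking the constraint never increases a Lyapunov function.

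\begin{proposition}\label{prop:crit}
Attach a matrix $C_e\in\R^{n\times n}$ to each transition $e=(q,i,q')$. Suppose that norms $\|\cdot\|_q$ on $\R^n$ and matrices $U_q\in\R^{N\times n}$ satisfy, for all $x$,
\begin{align}
\|C_ex\|_{q'}&\le\gamma\|x\|_q&&\text{for all }e=(q,i,q'),\label{eq:multi}\\
\|U_p^\top U_qx\|_p&\le\|x\|_q&&\text{for all }p,q\in Q.\label{eq:jump}
\end{align}
Then the matrices $\Phi_e=U_{q'}C_eU_q^\top$ have JSR at most $\gamma$.
\end{proposition}
\begin{proof}
Let $e_j=(q_j,i_j,q_j')$, $j\in[k]$, be any transitions, not necessarily forming a path. Then $\Phi_{e_k}\cdots\Phi_{e_1}=U_{q_k'}WU_{q_1}^\top$, where
\begin{align*}
W=C_{e_k}(U_{q_k}^\top U_{q_{k-1}'})C_{e_{k-1}}\cdots(U_{q_2}^\top U_{q_1'})C_{e_1}.
\end{align*}
By \eqref{eq:multi} and \eqref{eq:jump}, $\|Wx\|_{q_k'}\le\gamma^k\|x\|_{q_1}$. There are finitely many norms, so the product has norm $O(\gamma^k)$.
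\end{proof}

A family of norms satisfying \eqref{eq:multi} is called a \emph{multinorm} of rate $\gamma$. If $\gamma>0$ and the products of the $C_e$ along paths of length $k$ are $O(\gamma^k)$, one such family is
\begin{align}\label{eq:sup}
\|x\|_q=\sup\gamma^{-k}|C_{e_k}\cdots C_{e_1}x|,
\end{align}
where the supremum is over all $k\ge0$ and all paths $e_1\dots e_k$ from $q$. This gives a first lift, which uses no information about the system beyond a bound on its overshoot.

\begin{corollary}\label{cor:over}
Let $\kappa\ge1$ and $\gamma>0$, and take $U_q$ from Lemma~\ref{lem:sub}. If $\|A_\sigma\|\le\kappa\gamma^{|\sigma|}$ for all $\sigma\in L(\M)$, then the matrices $U_{q'}A_iU_q^\top$, one for each transition, form a lift $\B$ with $\rho(\A,\M)\le\rho(\B)\le\gamma$.
\end{corollary}
\begin{proof}
Take $E_q=U_q$ and $C_e=A_i$. The norms \eqref{eq:sup} satisfy $|x|\le\|x\|_q\le\kappa|x|$, which gives \eqref{eq:jump}.
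\end{proof}

\subsection{Choice of the Coordinates and of the Code}

The overshoot $\kappa$ may be exponential in $\ell$. It can be removed by a change of coordinates at each automaton state. Call $\gamma$ \emph{admissible} if one of the following holds:
\begin{itemize}
\item[(a)] $\gamma>\rho(\A,\M)$;
\item[(b)] $\gamma=\rho(\A,\M)$ and the system is nondefective;
\item[(c)] $\gamma=\rho(\A,\M)$, the modes are invertible, and $\M$ is strongly connected.
\end{itemize}

\begin{lemma}\label{lem:normal}
Let $\gamma$ be admissible. There are invertible matrices $R_q$ and a partition $n=n_1+\dots+n_g$ such that all matrices $C_e=R_{q'}A_iR_q^{-1}$, $e=(q,i,q')$, are block upper triangular. Moreover, for each $j\in[g]$, the $j$-th diagonal blocks $C_e^j$ have a multinorm of rate $\gamma$ with
\begin{align}\label{eq:john}
|x|\le\|x\|_{q,j}\le\sqrt{n_j}\,|x|,\qquad x\in\R^{n_j}.
\end{align}
In cases (a) and (b) one can take $g=1$.
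\end{lemma}
\begin{proof}
Once the multinorms exist, (F2) gives \eqref{eq:john} after a block diagonal change of coordinates at each state. In cases (a) and (b) the multinorm is given by \eqref{eq:sup}.

In case (c) we have $\gamma>0$. Call a family of subspaces $(V_q)_{q\in Q}$ invariant if $A_iV_q\subset V_{q'}$ for all transitions. By invertibility and strong connectivity, the members of such a family have equal dimension. Choose a minimal nonzero invariant family, pass to the quotients, and repeat. This gives a block triangular form with invertible diagonal blocks, each of which has only the two trivial invariant families.

Fix $j$, identify $Q$ with $[\ell]$, and let $\Gamma$ be the set of matrices $\delta_\ell^{q'}(\delta_\ell^q)^\top\otimes C_e^j$. As in \cite{boundedness}, we obtain boundedness from the irreducibility of this lifted set. The product along a cycle through $q$ has the form $\delta_\ell^q(\delta_\ell^q)^\top\otimes W$ with $W$ invertible. By the Cayley--Hamilton theorem, $\delta_\ell^q(\delta_\ell^q)^\top\otimes I$ is a polynomial in this product. Hence every invariant subspace of $\Gamma$ is the direct sum of an invariant family, and is therefore trivial.

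Nonzero products in $\Gamma$ follow paths of $\M$, so $\rho(\Gamma)\le\gamma$. By (F1), the products of the $C_e^j$ along paths are $O(\gamma^k)$, and \eqref{eq:sup} applies.
\end{proof}

When $\ell$ is large, many of the norms are nearly equal. States with nearly equal norms can be given nearly parallel code vectors, which gains a further factor of order $\ln\ln\ell$.

\begin{lemma}\label{lem:code}
Fix $n\ge2$. For any $\ell$ norms on $\R^n$ with $|x|\le\|x\|_q\le\sqrt n\,|x|$, there are unit vectors $u_q\in\R^d$ such that
\begin{align}\label{eq:code}
|u_p^\top u_q|\,\|x\|_p\le\|x\|_q\quad\text{for all }p,q,x,
\end{align}
and $d\le(n-1+o(1))\ln\ell/\ln\ln\ell$. The term $o(1)$ depends only on $n$ and $\ell$, and tends to $0$ as $\ell\to\infty$.
\end{lemma}
\begin{proof}
Let $0<s<1$, $\beta=1/(2\sqrt n)$ and $\eta=\beta s^2/2$. Each norm is the support function of its dual unit ball, which lies in the ball of radius $\sqrt n$. By (F3), the norms fall into $J$ classes with $\ln J\le C_ns^{-(n-1)}$, such that within a class
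\begin{align}\label{eq:class}
\|x\|_p\le\|x\|_q+\eta|x|\le(1+\eta)\|x\|_q.
\end{align}
Lemma~\ref{lem:cap} gives two families of unit vectors. The first, $w_1,\dots,w_J\in\R^{d_1}$, has pairwise inner products of modulus at most $\beta$. The second, $v_1,\dots,v_\ell\in\R^{d_2}$, has pairwise inner products of modulus at most $1-s^2/2$. Their dimensions satisfy
\begin{align*}
d_1\le2+8n\ln J,\qquad d_2\le2+\frac{\ln\ell}{\ln(1/s)}.
\end{align*}
For $q$ in class $j$, put
\begin{align*}
u_q=(\sqrt{1-\beta}\,w_j,\ \sqrt\beta\,v_q)\in\R^{d_1+d_2}.
\end{align*}
If $p$ and $q$ lie in different classes, then $|u_p^\top u_q|\le2\beta=1/\sqrt n$, and \eqref{eq:code} holds. If $p\ne q$ lie in the same class, then $|u_p^\top u_q|\le1-\eta$, and \eqref{eq:code} follows from \eqref{eq:class}.

Finally, choose $s$ so that $s^{-(n-1)}=\ln\ell/(\ln\ln\ell)^2$. Then $d_1=o(\ln\ell/\ln\ln\ell)$ and $\ln(1/s)=(1+o(1))\ln\ln\ell/(n-1)$.
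\end{proof}

\begin{theorem}\label{thm:upper}
Let $n\ge2$, let $\M$ have at most $\ell$ states, and let $\gamma$ be admissible. Then $S(\A,\M)$ has lifts $\B$ of both of the following kinds, with one matrix per transition and $\rho(\A,\M)\le\rho(\B)\le\gamma$:
\begin{itemize}
\item[i)] a lift of dimension at most $38n^2+8n\ln\ell$;
\item[ii)] a Kronecker lift of code length at most $(n-1+o(1))\ln\ell/\ln\ln\ell$, with $o(1)$ as in Lemma~\ref{lem:code}.
\end{itemize}
In cases (b) and (c) these lifts are exact. For any stable system they can be chosen stable.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:normal}. Let $U_q=\diag(U_q^1,\dots,U_q^g)$, where each $U_q^j$ has $n_j$ orthonormal columns and a number of rows independent of $q$. Put
\begin{align}\label{eq:phi}
E_q=U_qR_q,\qquad\Phi_e=U_{q'}C_eU_q^\top.
\end{align}
Then $\Phi_eE_q=E_{q'}A_i$, so the $\Phi_e$ form a lift. They are block upper triangular, with diagonal blocks $U_{q'}^jC_e^j(U_q^j)^\top$. By (F1) and Proposition~\ref{prop:crit}, it suffices to satisfy \eqref{eq:jump} in each block.

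i) Take $U_q^j$ from Lemma~\ref{lem:sub}, with $n_j$ in place of $n$ and $\kappa=\sqrt{n_j}$. Then \eqref{eq:jump} follows from \eqref{eq:john}. The dimension is at most $\sum_jn_j(38n_j+8\ln\ell)\le38n^2+8n\ln\ell$.

ii) Apply Lemma~\ref{lem:code} to the norms $\|x\|_q=(\sum_j\|x^j\|_{q,j}^2)^{1/2}$, where $x^j$ is the $j$-th block of $x$. Take $U_q^j=u_q\otimes I_{n_j}$. Then \eqref{eq:jump} follows from \eqref{eq:code}. After one fixed permutation of the coordinates, \eqref{eq:phi} reads
\begin{align*}
E_q=u_q\otimes R_q,\qquad\Phi_e=u_{q'}u_q^\top\otimes R_{q'}A_iR_q^{-1}.
\end{align*}

For a stable system, use case (a) with $\gamma<1$.
\end{proof}

\begin{example}
For $n=2$, condition \eqref{eq:code} holds whenever $|u_p^\top u_q|\le1/\sqrt2$ for $p\neq q$. The running example of \cite{xu} has invertible $2\times2$ modes and a strongly connected DFA with four states. Unit vectors in $\R^2$ at angles $0,\pi/4,\pi/2,3\pi/4$ give it an exact lift of dimension $4$ instead of $8$. For $\ell=2^{20}$, Lemma~\ref{lem:cap} gives $d=41$. Every system in $\mathcal S(2,2^{20})$ thus has an exact lift of dimension $82$, whereas \eqref{eq:xu} has dimension up to $2{,}097{,}152$.
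\end{example}

\begin{example}
Exactness in low dimension does need an assumption. Arrange $\ell$ states in a chain. Give each state a loop with mode $A_1=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$, and let $A_2=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ lead to the next state. The CJSR is $1$, and the accepted product $(A_1^kA_2)^{\ell-1}A_1^k$ has norm at least $k^\ell$. By (F1) and block triangularization, a set of $N\times N$ matrices with JSR $1$ has products of length $k$ of norm $O(k^{N-1})$. Every exact lift therefore has $N>\ell$.
\end{example}

\begin{remark}\label{rem:oblivious}
Any invertible $R_q$ in \eqref{eq:phi} give a lift, and hence an upper bound on the CJSR. The choice in Theorem~\ref{thm:upper} depends on $\A$, unlike the embedding of \cite{xu}, and some such dependence is unavoidable.

Let $\M$ have a transition with its own mode between every ordered pair of states, and fix injective maps $E_q$ with $N<n\ell$. There is then a relation $E_qx=\sum_{p\ne q}E_px_p$ with $x\ne0$. For $p\ne q$, let the mode from $q$ to $p$ send $x$ to $\ell x_p$, and let all other modes be zero. This system is stable. A stable lift with these maps would give, by (F1), a norm in which each $E_px_p$ is at most $1/\ell$ times as long as $E_qx$. This contradicts the relation. So $n\ell$ is the optimal dimension when the embedding is chosen before the modes.
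\end{remark}

\subsection{Lifts with Few Matrices}

A merit of \eqref{eq:xu} is its small number of matrices. The usual reduction of a matrix set to a pair \cite{jb} multiplies the dimension by a factor linear in the size of the set. The next construction needs only the square root of that factor.

\begin{theorem}\label{thm:few}
Let $\B$ be a lift of dimension $N_0$ with at most $m\ell$ matrices, and let $2\le b\le m\ell$. There is a lift $\B'$ with at most $b$ matrices, dimension at most $8N_0\sqrt{m\ell/b}$ and delay $T\le\log_2(m\ell)+2$, such that $\rho(\B')^T=\rho(\B)$.
\end{theorem}
\begin{proof}
Let $h\ge0$ be the least integer with $b4^h\ge m\ell$. Then $4^h\le4m\ell/b$. List $\B$, with repetitions, as $B_{\alpha,i,\beta}$, where $\alpha,\beta\in[2^h]$ and $i\in[b]$.

Put $X_j=\R^{2^j}\otimes\R^{N_0}$ and $T=2h+1$. The new state space is the direct sum of the $T$ layers $X_0,X_1,\dots,X_h,X_h,\dots,X_1$. Its dimension is less than $2^{h+2}N_0$. For $i\in[b]$ let $v_i=\delta_2^{\min(i,2)}$. The matrix $B_i'$ maps each layer to the next, cyclically, by the rules
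\begin{align*}
X_j\to X_{j+1}:&\quad\zeta\mapsto v_i\otimes\zeta,\\
X_h\to X_h:&\quad\delta_{2^h}^\alpha\otimes\xi\mapsto\textstyle\sum_\beta\delta_{2^h}^\beta\otimes B_{\alpha,i,\beta}\,\xi,\\
X_{j+1}\to X_j:&\quad\zeta\mapsto(v_i^\top\otimes I)\zeta.
\end{align*}
In a product of $T$ of these matrices acting on $X_0$, the first $h$ factors select $\alpha$, the middle factor selects $i$, and the last $h$ factors select $\beta$. The resulting maps of $X_0$ are exactly the elements of $\B$. So $\B'$ is a lift of delay $T$, with $E_q$ mapping into $X_0$.

On any layer, a long product from $\B'$ acts as a product from $\B$, apart from fewer than $T$ factors at each end. Hence $\rho(\B')^T=\rho(\B)$.
\end{proof}

\section{The Least Dimension of a Lift}\label{sec:lower}

Let $N(n,\ell)$ be the least $N$ such that every system in $\mathcal S(n,\ell)$ has an exact lift of dimension at most $N$. Define $d(n,\ell)$ in the same way for the code length of exact Kronecker lifts. The main result is the following.

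\begin{theorem}\label{thm:main}
For fixed $n\ge2$ and $\ell\to\infty$,
\begin{gather}
d(n,\ell)=(n-1+o(1))\frac{\ln\ell}{\ln\ln\ell},\label{eq:main1}\\
(1-o(1))\,d(n,\ell)\le N(n,\ell)\le n\,d(n,\ell).\label{eq:main2}
\end{gather}
For all $n\ge2$ and $\ell\ge3$,
\begin{align}\label{eq:main3}
\frac{c\,n\ln\ell}{\ln n\cdot\ln(n\ln\ell)}\le N(n,\ell)\le38n^2+8n\ln\ell.
\end{align}
\end{theorem}

The upper bounds follow from Theorem~\ref{thm:upper}. For the lower bounds we build automata that store many subsets of a finite set. A common Lyapunov norm of a stable lift has to remember all these subsets, and a norm in low dimension cannot do so.

\subsection{A Family of Constrained Systems}

Write $\delta^i=\delta_n^i$ and $H_i=I+\delta^i(\delta^i)^\top$. Let $\A_n$ consist of the $2n^2$ invertible matrices
\begin{align*}
I\pm\delta^i(\delta^j)^\top\ (i\ne j),\qquad H_i,\qquad H_i^{-1}.
\end{align*}
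This set is closed under transposition. For an integer $M\ge4n$, put
\begin{align}\label{eq:par}
s=(2M)^{-\frac1{n-1}},\quad\tau=\frac1{\sqrt{1-s^2}},\quad\mu=\sqrt{1-M^{-\frac2{n-1}}}.
\end{align}
Since $1-2^{-2/(n-1)}\ge1/n$, we have
\begin{align}\label{eq:gap}
1<\tau^2\le n,\qquad1-\tau^2\mu^2\ge M^{-2/(n-1)}/n.
\end{align}
By Lemma~\ref{lem:cap}, there are unit vectors $z_1,\dots,z_M\in\R^n$ with $|z_i^\top z_j|\le\mu$ for $i\ne j$.

\begin{lemma}\label{lem:words}
There are products $G_1,\dots,G_M$, each of at most $Cn\ln M$ matrices from $\A_n$, such that $\|G_j\|^2\ge\tau$ for all $j$ and $\|G_i^\top G_j\|<1$ for $i\ne j$.
\end{lemma}
\begin{proof}
Let $\eta=M^{-5}$ and $1\le|y|\le n$. We first approximate $y(\delta^1)^\top$ within $\eta$. Choose $i$ with $|y_i|$ largest, so that $|y_i|\ge1/\sqrt n$. Starting from $x=\delta^1$, we reach $y$ by shears.

If $i\ne1$, add $y_ix_1$ to $x_i$. If $i=1$, add $x_1$ to $x_2$, and then add $(y_1-1)x_2$ to $x_1$. Now $x_i=y_i$. Correct the other coordinates by a matrix $I+w(\delta^i)^\top$ with $w_i=0$, which is a product of $n-1$ shears. All coefficients have modulus at most $n+1$. The resulting matrix $W$ satisfies $W\delta^1=y$, and is a product of at most three factors of norm at most $Cn^{3/2}$.

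Round the coefficients to multiples of $2^{-h}$ to obtain $W'$, and put $G=W'\diag(1,2^{-h},\dots,2^{-h})$. Then $\|G-y(\delta^1)^\top\|\le Cn^52^{-h}$, which is at most $\eta$ for some $h$ with $\log_2(n+2)\le h\le C\ln M$.

It remains to count factors. For $i\ne j$ and $Y=I\pm\delta^i(\delta^j)^\top$, conjugation by $H_i$ doubles the coefficient of the shear $Y$. The shear with coefficient $\pm\sum_{k=-h}^hb_k2^k$, $b_k\in\{0,1\}$, therefore equals
\begin{align*}
H_i^{-h}\,Y^{b_{-h}}H_i\,Y^{b_{-h+1}}H_i\cdots Y^{b_h}\,H_i^{-h}.
\end{align*}
Hence $G$ is a product of at most $Cnh$ modes.

Let $G_j$ be this approximation for $y=(\sqrt\tau+\eta)z_j$. Then $\|G_j\|\ge\sqrt\tau$ and $\|G_j-\sqrt\tau z_j(\delta^1)^\top\|\le2\eta$. For $i\ne j$ this gives $\|G_i^\top G_j\|\le\tau\mu+8\eta\sqrt\tau$. This is less than $1$, because \eqref{eq:gap} yields $1-\tau\mu\ge M^{-3}>8\eta\sqrt\tau$.
\end{proof}

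Given nonempty proper subsets $S_1,\dots,S_K$ of $[M]$, define an automaton $\M(S_1,\dots,S_K)$ as follows. It has main states $o,q_1,\dots,q_K$, and one path for each pair $(h,j)\in[K]\times[M]$:
\begin{itemize}
\item if $j\in S_h$, a path from $o$ to $q_h$ with product $G_j$;
\item if $j\notin S_h$, a path from $q_h$ to $o$ with product $G_j^\top$.
\end{itemize}
To make the automaton deterministic, begin each path with its own address. An address consists of $\lceil\log_2KM\rceil$ pairs of modes, each pair being $H_1,H_1^{-1}$ or $H_2,H_2^{-1}$. Addresses do not change the products. Paths that leave the same state share their common initial segment.

The result is a strongly connected DFA. Its number of states $\ell_0$ is at most the total length of the paths, so
\begin{align}\label{eq:states}
\ell_0\le CKM(n\ln M+\ln K).
\end{align}
Apart from a bounded prefix and suffix, every path is a sequence of round trips from $o$. Each round trip has product $G_i^\top G_j$ with $i\ne j$. By Lemma~\ref{lem:words}, the system is stable.

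\subsection{Patterns That a Norm Cannot Store}

For $V\subset\R^N$, let $\nu_r(V)$ be the dimension of the space of functions on $V$ given by polynomials of degree at most $r$. Let $\chi_r$ be the Chebyshev polynomial of degree $r$. It satisfies $|\chi_r|\le1$ on $[-1,1]$, it increases on $[1,\infty)$, and $\chi_r(\tau)\ge\frac12(\tau+\sqrt{\tau^2-1})^r$ for $\tau\ge1$.

\begin{proposition}\label{prop:count}
Let $n\ge2$ and $\tau>1$, and let $V\subset\R^N$ contain a line through the origin. Let $r,t,K,M$ be positive integers with $M=2nNt$ and
\begin{gather*}
\chi_r(\tau)^2>\nu_r(V),\qquad55rt<2^{t/2},\\
K\ge\max(\nu_{2r}(V),nM).
\end{gather*}
Then there are nonempty proper subsets $S_1,\dots,S_K$ of $[M]$ with the following property. No norm $\|\cdot\|_\circ$ on $\R^N$, vectors $y_j\in\R^n$ and linear maps $E_h:\R^n\to\R^N$ with range in $V$ satisfy
\begin{align}\label{eq:pattern}
\|E_hy_j\|_\circ\le1\ \ (j\in S_h),\qquad\|E_hy_j\|_\circ\ge\tau\ \ (j\notin S_h).
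\end{align}
\end{proposition}
\begin{proof}
i) We first replace a norm by a polynomial, following the method of \cite{barvinok}. Consider the functions $\xi\mapsto\pm\chi_r(\varphi(\xi))$ on $V$, where $\varphi$ ranges over the dual unit ball of $\|\cdot\|_\circ$. Their convex hull $\mathcal K$ is a symmetric convex body in its span, whose dimension is at most $\nu_r(V)$. Take the ellipsoid $\mathcal E=\{\sum_i\alpha_ig_i:|\alpha|\le1\}$ given by (F2), and put
\begin{align*}
p_0(\xi)=\max_{g\in\mathcal E}g(\xi)^2=\sum_ig_i(\xi)^2,\qquad\xi\in V.
\end{align*}
If $\|\xi\|_\circ\le1$, then $|g(\xi)|\le1$ for all $g\in\mathcal K$, so $p_0(\xi)\le1$. If $\|\xi\|_\circ\ge\tau$, then some $g\in\mathcal K$ has $g(\xi)\ge\chi_r(\tau)$, so $p_0(\xi)\ge\chi_r(\tau)^2/\nu_r(V)>1$. Subtracting a constant from $p_0$ gives a polynomial $p$ of degree at most $2r$ that is negative in the first case and positive in the second.

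ii) Fix $\nu_{2r}(V)$ monomials of degree at most $2r$ that form a basis on $V$, and write $p$ in this basis. If \eqref{eq:pattern} holds, the sets $S_h$ are determined by the signs of the $KM$ nonzero numbers $p(E_hy_j)$. These numbers are fixed polynomials of degree at most $4r+1\le5r$ in the coefficients of $p$ and the entries of the $y_j$ and $E_h$. The number of variables is
\begin{align*}
\nu_{2r}(V)+nM+KnN\le2KnN.
\end{align*}
Add dummy variables to reach $2KnN$. By (F4), the number of tuples $(S_1,\dots,S_K)$ that admit \eqref{eq:pattern} is at most $(55rt)^{2KnN}<2^{KM/2}$. The number of tuples of nonempty proper subsets is $(2^M-2)^K\ge2^{KM/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
i) \emph{Parameters.} Let $N\ge n$. For general lifts take $V=\R^N$. For Kronecker lifts take $N=nd$ and $V=\{u\otimes x:u\in\R^d,x\in\R^n\}$. Put $t=\lceil200\ln N\rceil$ and $M=2nNt$, define $s,\tau,\mu$ by \eqref{eq:par}, and let
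\begin{gather*}
a=\ln\frac1s=\frac{\ln(2M)}{n-1},\qquad r=\lceil3Na/s\rceil,\\
K=\max(\nu_{2r}(V),nM).
\end{gather*}
Since $Na\ge2$, we have $(1+s)^r\ge2^{sr}\ge8^{Na}>4s^{-N}$. Therefore
\begin{align*}
\chi_r(\tau)^2\ge\frac14\Big(\frac{1+s}{1-s}\Big)^r>\frac1{s^N(1-s)^r}\ge\binom{N+r}N,
\end{align*}
and the last number is at least $\nu_r(V)$. Next, $r\le4Na/s\le2M^3$ and $M\le2N^2t$. Hence $55rt\le880N^6t^4<2^{t/2}$, where we used $2^{t/4}\ge N^{34}>880N^6$ and $2^{t/4}>t^4$ for $t\ge139$. So Proposition~\ref{prop:count} supplies sets $S_1,\dots,S_K$.

ii) \emph{No stable lift.} Consider the stable system with modes $\A_n$ and automaton $\M(S_1,\dots,S_K)$. Suppose that it has a stable lift of dimension $N$, of any delay, whose maps $E_q$ have range in $V$. A smaller dimension or code length is reduced to this case by padding with zeros. By (F1), there is a norm $\|\cdot\|_\circ$ in which all lifted matrices have norm at most $1$.

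Let $x_j$ be an eigenvector of $G_j^\top G_j$ for the eigenvalue $\|G_j\|^2$, scaled so that $\|E_ox_j\|_\circ=1$. Put $y_j=G_jx_j$. If $j\in S_h$, then $E_{q_h}y_j=BE_ox_j$ for a product $B$ of lifted matrices, so $\|E_{q_h}y_j\|_\circ\le1$. If $j\notin S_h$, then some product $B$ satisfies
\begin{align*}
BE_{q_h}y_j=E_oG_j^\top G_jx_j=\|G_j\|^2E_ox_j,
\end{align*}
so $\|E_{q_h}y_j\|_\circ\ge\tau$. This is \eqref{eq:pattern}, a contradiction. An exact lift of a stable system is stable, so there is no such exact lift either.

iii) \emph{Fixed $n$.} We use $\binom{u+v}u\le(3+3v/u)^u$. As $N\to\infty$, we have $a=(1+o(1))\ln N/(n-1)$ and $r/N\le4a\exp(a)$. For $V=\R^N$ this gives
\begin{align*}
\ln\nu_{2r}(V)=\ln\binom{N+2r}N\le(1+o(1))Na.
\end{align*}
In the Kronecker case, a monomial in the entries of $u\otimes x$ is a monomial in $u$ times a monomial in $x$. Hence
\begin{align*}
\ln\nu_{2r}(V)\le\ln\binom{d+2r}d\binom{n+2r}n\le(1+o(1))\,da.
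\end{align*}
By \eqref{eq:states}, in the two cases respectively,
\begin{align*}
\ln\ell_0\le(1+o(1))\frac{N\ln N}{n-1},\quad\ln\ell_0\le(1+o(1))\frac{d\ln d}{n-1}.
\end{align*}
Now take $N=N(n,\ell)$, or $d=d(n,\ell)$. By step ii), the system constructed is not in $\mathcal S(n,\ell)$, so $\ell<\ell_0$. Thus $N(n,\ell)$ and $d(n,\ell)$ tend to infinity with $\ell$, and both are at least $(n-1-o(1))\ln\ell/\ln\ln\ell$. Together with Theorem~\ref{thm:upper}, this proves \eqref{eq:main1} and \eqref{eq:main2}.

iv) \emph{All $n$.} Take $V=\R^N$, and note that $1/n\le a\le C\ln N/n$. If $a\ge1$, then
\begin{align*}
\ln\nu_{2r}(V)\le N\ln(3+6r/N)\le CNa.
\end{align*}
If $a<1$, then $3Na\le r\le12Na$, and
\begin{align*}
\ln\nu_{2r}(V)\le2r\ln(3+3N/(2r))\le CNa\ln n.
\end{align*}
With $N=N(n,\ell)$, step ii) and \eqref{eq:states} give
\begin{align*}
\ln\ell<\ln\ell_0\le CN\ln N\cdot(\ln n)/n.
\end{align*}
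If $N\le n\ln\ell$, this is the lower bound in \eqref{eq:main3}. If $N>n\ln\ell$, that bound is immediate.
\end{proof}

The proof shows more than was stated. The lower bounds hold for the single set of modes $\A_n$, for lifts of any delay, and even when the lift is only asked to preserve stability.

\subsection{Accuracy and the Number of Matrices}

Let $N_\eps(n)$ be the least $N$ such that every system in $\R^n$ with positive CJSR has a lift of dimension at most $N$ with $\rho(\B)\le(1+\eps)\rho(\A,\M)$. The modes and the automaton are otherwise unrestricted.

\begin{theorem}\label{thm:eps}
For fixed $n\ge2$ and all small $\eps>0$,
\begin{align*}
c_n\frac{\eps^{-(n-1)/2}}{\ln(1/\eps)}\le N_\eps(n)\le C_n\frac{\eps^{-(n-1)/2}}{\ln(1/\eps)}.
\end{align*}
\end{theorem}
\begin{proof}
Let $\eta=\eps/8$, and apply Lemma~\ref{lem:normal} with $\gamma=(1+\eta)\rho(\A,\M)$ and $g=1$. By (F3), the norms fall into at most $J=\lceil\exp(C_n\eps^{-(n-1)/2})\rceil$ classes satisfying \eqref{eq:class}. Replace each norm by one fixed member of its class. The new family is a multinorm of rate $(1+\eta)^2\gamma\le(1+\eps)\rho(\A,\M)$. Apply Lemma~\ref{lem:code} with $J$ in place of $\ell$, and give all states of a class the same code vector. Proposition~\ref{prop:crit} yields the upper bound.

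For the lower bound, take $N=N_\eps(n)$ and $V=\R^N$. Take the parameters and the sets $S_h$ from step i) of the last proof. In the automaton, replace each path by a single transition with its own mode, now using $G_j=\mu^{-1/2}z_j(\delta^1)^\top$. Add a loop at $o$ with mode $I_n$. The CJSR is $1$.

By (F1), the matrices of a lift with $\rho(\B)\le1+\eps$ have norm at most $1+2\eps$ in some norm. Repeat step ii) with $y_j=G_jx_j/(1+2\eps)$. This gives \eqref{eq:pattern} with $\mu^{-1}(1+2\eps)^{-2}$ in place of $\tau$, so this number must be less than $\tau$. By \eqref{eq:gap},
\begin{align*}
1-8\eps\le(1+2\eps)^{-4}<\tau^2\mu^2\le1-M^{-2/(n-1)}/n.
\end{align*}
Thus $2nN\lceil200\ln N\rceil=M>(8n\eps)^{-(n-1)/2}$, which gives the lower bound.
\end{proof}

For fixed $n$ and $m$, Theorems~\ref{thm:upper} and~\ref{thm:few} give $bN^2=O(\ell\ln^2\ell)$ with delay $O(\ln\ell)$. This cannot be improved by more than a power of $\ln\ell$.

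\begin{theorem}\label{thm:trade}
Fix $n\ge2$, and let $\ell$ be large and $b\ge2$. Suppose that every stable system in $\mathcal S(n,\ell)$ with modes $\A_n$ has a stable lift with at most $b$ matrices, dimension at most $N$ and delay at most $T$. Then
\begin{align*}
bN^2\,T\ln b\ge c_n\,\ell/\ln^2\ell.
\end{align*}
\end{theorem}
\begin{proof}
Take $K=1$ and $M=\lfloor c_n\ell/\ln\ell\rfloor$. By \eqref{eq:states}, we can choose $c_n$ so that all $2^M-2$ automata $\M(S_1)$ have at most $\ell$ states. Their defining paths have length at most $L=\lceil C_n\ln M\rceil$. Pad each lift to $b$ matrices of dimension $N$.

We claim that $j\in S_1$ if and only if $BE_o=E_{q_1}G_j$ for some product $B$ of at most $TL$ lifted matrices. If $j\in S_1$, this follows from \eqref{eq:lift}. If $j\notin S_1$, some product $B'$ satisfies $B'E_{q_1}=E_oG_j^\top$. A product $B$ as in the claim would give $B'BE_o=E_oG_j^\top G_j$. Then $B'B$ would have the eigenvalue $\|G_j\|^2>1$, contradicting stability.

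Hence $S_1$ is determined by the signs of the numbers $\|BE_o-E_{q_1}G_j\|_F^2-\theta$, for small $\theta>0$, where $\|\cdot\|_F$ is the Frobenius norm. These are $P\le Mb^{TL+1}$ polynomials of degree at most $\Delta=2TL+2$. Their variables are $\theta$ and the entries of $\B$, $E_o$ and $E_{q_1}$, so there are $v\le3bN^2$ of them. The number of sign patterns is at most $(11\Delta P)^v$, by (F4) if $P\ge v$ and trivially otherwise. Comparing with $2^M-2$ gives $M\le C_nbN^2T\ln b\ln M$.
\end{proof}

In particular, with two matrices and logarithmic delay, the optimal worst-case dimension for these systems is $\ell^{1/2+o(1)}$. A lift of logarithmic dimension needs $\ell^{1-o(1)}$ matrices in the worst case, so the large matrix sets in Theorem~\ref{thm:upper} are unavoidable.

\begin{remark}
Bessaga \cite{bessaga}, answering a question of Mazur, showed that no finite-dimensional normed space contains all normed planes isometrically. Our proofs make this quantitative. For fixed $n\ge2$, the least dimension that always suffices to contain $\ell$ given $n$-dimensional normed spaces isometrically has order $\ln\ell/\ln\ln\ell$.

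For the upper bound, normalize the norms by (F2), take $U_q=u_q\otimes I_n$ from Lemma~\ref{lem:code}, and use the norm $\max_q\|U_q^\top\xi\|_q$ on the span of the ranges of the $U_q$. For the lower bound, use the sets $S_h$ from the proof of Theorem~\ref{thm:main} and the norms $\max(|x|,\max_{j\notin S_h}|z_j^\top x|/\mu)$. Isometric embeddings of these would satisfy \eqref{eq:pattern} with $y_j=z_j$.
\end{remark}

\section{Conclusion}\label{sec:con}

For invertible modes and strongly connected automata, the $\ell$ coordinates that the algebraic lift spends on the automaton can be replaced by $(n-1+o(1))\ln\ell/\ln\ln\ell$ coordinates without changing the JSR. For fixed $n\ge2$ this number is asymptotically optimal among Kronecker lifts, and of optimal order among all linear lifts. Three questions remain open. The first is the leading constant for general lifts, which lies between $n-1$ and $n(n-1)$. The second is whether the term $n^2$ in \eqref{eq:main3} is needed. The third is for which classes of constraints suitable coordinates $R_q$ can be found without first computing a multinorm.

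\end{document}
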